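\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float,mdframed,hyperref}
\newmdenv[linewidth=2pt,font=\bfseries]{questionbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Suc}{\mathrm{Suc}}
\DeclareMathOperator{\tr}{tr}

\title{Polynomially Many Steps Determine a Stochastic L-System up to Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the equivalence problem for stochastic context-free Lindenmayer systems (S0L-systems). Two systems are equivalent if they assign the same probability to every sequence of strings, so that no amount of data can distinguish them. The first theorem shows that products of arbitrarily many small noncommutative polynomials are determined by their values on small matrices. The second theorem uses this to show that an S0L-system of size $s$ is equivalent to every S0L-system that agrees with it for the first $O(s^{14}\log s)$ steps. Nothing is assumed about erasing, growth, ambiguity or the probabilities. From these, we obtain a randomized polynomial-time algorithm for equivalence. It also follows that identifiability is decidable, and that maximum likelihood inference from independent sequences with polynomially many steps converges to the true system, up to equivalence.
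\end{abstract}

\section{Introduction}

Lindenmayer systems, or L-systems, rewrite all letters of a string at the same time \cite{Lin}. They are a standard model of plant development, with successive strings describing successive stages of growth \cite{PL}. A deterministic context-free system (D0L-system) describes one history. A stochastic one (S0L-system) chooses its productions at random and describes a population of histories.

Since such models are laborious to build, one would like to infer them from observed sequences of strings. Bernard and McQuillan \cite{BM} gave a heuristic for this and measured how closely it recovers a hidden system. Lotfi and McQuillan \cite{LM} characterized the S0L-systems that generate a given sequence with the highest probability, with the aim of learning from positive data alone. For an inferred system to be trusted as a model, two further issues must be settled. First, only the early stages of development are observed, and a system might fit them perfectly and be wrong later. Second, systems with different productions may describe exactly the same process, so comparing productions does not tell us whether an inferred system is correct.

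For D0L-systems these issues make up the classical sequence equivalence problem. Culik and Fri\v{s} proved it decidable \cite{CF}, and Ehrenfeucht and Rozenberg gave a proof with an explicit, very large bound on the number of steps to compare \cite{ER}. Honkala obtained a polynomial bound for non-erasing systems of polynomial growth \cite{Hon01}, and a short decidability proof for a wider deterministic class using Hilbert's basis theorem \cite{Hon00}. Once there is a choice of productions, nearby problems become undecidable. Examples are equality of 0L languages \cite{Bla} and equivalence of finite substitutions on the language $ab^*c$ \cite{KL}. For S0L-systems, we know of no earlier decision procedure and no computable bound on the number of steps. Hilbert's basis theorem, applied to the unknown probabilities, shows that some finite number of steps suffices, but it does not say when that number has been reached.

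We prove a polynomial bound for all S0L-systems (Theorem~\ref{thm:main}) and deduce that their equivalence problem is in coRP (Theorem~\ref{thm:alg}). Randomness creates two difficulties. The image of a word is now a product of noncommutative polynomials, so the usual encoding of words by matrices does not apply. We supply a replacement in Theorem~\ref{thm:linear}. Also, a random choice can be visible for a few steps and then disappear, which hides it from an analysis of the long-term dynamics. We recover such choices by a deformation argument in a division algebra. The quantitative part of the proof adapts a technique of Clemente, Donten-Bury, Mazowiecki and Pilipczuk \cite{CDMP} for chains of fields.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:questions} states the two main questions and the algebraic tools. Sections~\ref{sec:linear} and~\ref{sec:steps} prove the two theorems. Section~\ref{sec:alg} gives the algorithm.

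\section{Preliminaries and Notation}\label{sec:prelim}

For an alphabet $V$, we write $V^*$ for the set of words over $V$ and $\varepsilon$ for the empty word. The length of $w$ is $|w|$, and $|w|_a$ counts its letters equal to $a$. An \emph{occurrence} of $a$ in $w$ is a factorization $w=uav$. An occurrence in a language is an occurrence in one of its words.

\subsection{0L-systems}

A 0L-system $(V,\omega,P)$ has an axiom $\omega\in V^*$ and a finite set $P$ of productions $a\to y$, with $a\in V$ and $y\in V^*$. Every letter has at least one production, and $y$ is called a successor of $a$. One step replaces each letter of a word by one of its successors. Let $\Suc_h(w)$ be the set of words obtainable from $w$ in exactly $h$ steps, and put
\[
L_n=\Suc_n(\omega),\qquad L_{\le n}=L_0\cup\dots\cup L_n,\qquad L=\bigcup_{n\ge0}L_n .
\]
We exclude the trivial case $\omega=\varepsilon$ and discard letters that do not occur in $L$. With $k=|V|$, every letter then occurs in $L_{\le k-1}$. The \emph{size} of the system is $|\omega|+\sum_{a\to y\in P}(1+|y|)$.

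\subsection{Stochastic 0L-systems}

An S0L-system $G=(V,\omega,P,p)$ also has probabilities $p:P\to(0,1]$, which sum to $1$ over the productions of each letter. All choices of productions are independent. For a sequence $\theta=(w_0,\dots,w_n)$, which we say has $n$ steps, $p_G(\theta)$ is the probability that the first $n+1$ words generated are $w_0,\dots,w_n$. This is the sum over all derivations of $\theta$ that is maximized in \cite{LM}.

\begin{df}
S0L-systems $G$ and $G'$ are \emph{$n$-equivalent} if $p_G(\theta)=p_{G'}(\theta)$ for every $\theta$ with at most $n$ steps. They are \emph{equivalent} if this holds for all $n$.
\end{df}

\begin{example}
Take the axiom $AB$ and the following productions.
\begin{align*}
G:&\quad A\to A\ (\tfrac14),\quad A\to ABA\ (\tfrac12),\quad A\to ABABA\ (\tfrac14),\quad B\to B\ (1);\\
G':&\quad A\to A\ (\tfrac12),\quad A\to ABA\ (\tfrac12),\quad B\to B\ (\tfrac12),\quad B\to BAB\ (\tfrac12).
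\end{align*}
Both systems turn a block $AB$ into one, two or three such blocks with probabilities $\frac14,\frac12,\frac14$, so they are equivalent. Their derivations do not correspond: $(AB,ABAB)$ has one derivation in $G$ and two in $G'$.
\end{example}

Let $R=\C\langle V\rangle$ be the algebra of polynomials in the noncommuting letters of $V$. We associate with $G$ the endomorphism $\varphi$ of $R$ given by
\[
\varphi(a)=\sum_{a\to y\in P}p(a\to y)\,y .
\]
The coefficient of $y$ in $\varphi^h(w)$ is the probability that $w$ becomes $y$ after $h$ steps. It is positive exactly when $y\in\Suc_h(w)$. To \emph{average} over $\Suc_h(w)$ means to sum with these weights.

Throughout, $V$, $L$ and $\Suc$ refer to $G$, and $\psi$ is the endomorphism associated with a second system $G'$. Any letter of $V$ missing from $G'$ is given the production $a\to a$ there.

\begin{lm}\label{lm:basic}
The systems $G$ and $G'$ are $(n+1)$-equivalent if and only if they have the same axiom and $\varphi(w)=\psi(w)$ for all $w\in L_{\le n}$. If this holds with $n\ge k-1$, then each successor in $G'$ of a letter of $V$ is a factor of a word in $L_{\le k}$. In particular, $\psi$ then maps $R$ into $R$.
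\end{lm}

\begin{proof}
Extending a sequence that ends in $w$ by a word $y$ multiplies its two probabilities by the coefficients of $y$ in $\varphi(w)$ and $\psi(w)$. The first assertion follows by induction. For the second, take $w\in L_{\le k-1}$ containing the letter. Every word obtainable from $w$ in one step of $G'$ is also obtainable in one step of $G$.
\end{proof}

\section{Main Questions and Mathematical Tools}\label{sec:questions}

\begin{questionbox}
Question 1: Given an S0L-system $G$, for which $n$ is every S0L-system that is $n$-equivalent to $G$ also equivalent to $G$?
\end{questionbox}

\begin{questionbox}
Question 2: Given two S0L-systems with rational probabilities, can their equivalence be decided, and can it be decided efficiently?
\end{questionbox}

We use three classical results. The first is unique factorization in $R$.

\begin{thm}[Cohn \cite{Cohn}]\label{thm:cohn}
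Any two factorizations of a nonconstant element of $R$ into irreducibles have equally many factors. The factors can be matched so that matched factors $f,f'$ have isomorphic left modules $R/Rf$ and $R/Rf'$.
\end{thm}

Matrices are called \emph{generic} if their entries are independent commuting indeterminates.

\begin{thm}[Amitsur; see \cite{Rowen}]\label{thm:amitsur}
Two or more generic $m\times m$ matrices generate a $\C$-algebra without zero divisors. Inverting its nonzero central elements gives a division algebra $\DD$ of matrices with rational function entries. The center $F$ of $\DD$ consists of scalar matrices, and $\dim_F\DD=m^2$.
\end{thm}

We take generic matrices $X=(X_a)_{a\in V}$ in $\DD$, using an extra generator if $k=1$. For $f\in R$, the value $f(X)$ is thus either zero or invertible.

The third result is B\'ezout's inequality in the following form: if $g_1,\dots,g_q\in\C[x_1,\dots,x_q]$ are algebraically independent, then
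\begin{equation}\label{eq:bezout}
[\C(x_1,\dots,x_q):\C(g_1,\dots,g_q)]\le\prod_i\deg g_i .
\end{equation}

We also record some standard consequences of Theorem~\ref{thm:amitsur}. Fix an algebraically closed field $\Omega$ containing the entries of all elements of $\DD$.

\begin{lm}\label{lm:prime}
Let $m$ be prime and $c\in\DD\setminus F$.
\begin{enumerate}
\item[(a)] The matrix $c$ has $m$ distinct eigenvalues in $\Omega$, and its centralizer in $\DD$ is the field $F(c)$. Hence an element of $\DD$ that commutes with two noncommuting elements of $\DD$ lies in $F$.
\item[(b)] Let $e$ be one of the rank-one eigenprojectors of $c$. If $z\in\DD$ maps the image of $e$ into itself, then $zc=cz$.
\item[(c)] For such $e$, if $B\in\DD$ and $\tr B\ne0$, then $eBe$ is a nonzero multiple of $e$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) A subfield of $\DD$ containing $F$ has degree over $F$ dividing $m$. So $F(c)$ has degree $m$ and is a maximal subfield, which makes it the centralizer of $c$. Since $\DD\otimes_F\Omega=M_m(\Omega)$, the characteristic polynomial of $c$ is its minimal polynomial over $F$, and this is separable.

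(b) The element $zc-cz$ of $\DD$ annihilates the image of $e$. It is singular and therefore zero.

(c) The map $B\mapsto cB-Bc$ is diagonalizable over $\Omega$, so $\DD$ is the direct sum of its kernel and its image. Write $B=B_0+cB_1-B_1c$ with $B_0\in F(c)$. As $\tr B_0=\tr B\ne0$, the matrix $B_0$ is invertible, and $eBe=B_0e\ne0$. It is a multiple of $e$ because $e$ has rank one.
\end{proof}

\section{Determining Products from Small Matrices}\label{sec:linear}

Matrices of a fixed size satisfy polynomial identities, so they cannot distinguish all elements of $R$. We show that they do distinguish products of small elements, however long these products are. The closest work we know concerns identity testing for sparse polynomials and for certain homogeneous circuits of high degree \cite{AJMR}. Our products are in general neither sparse nor homogeneous.

For $f=\sum_w f_w w\in R$ and a word $u$, let $\partial_uf=\sum_w f_{uw}w$. Define
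\[
W(f)=\operatorname{span}\{\partial_uf: u\ne\varepsilon\},
\]
and call $\dim W(f)$ the \emph{width} of $f$. For $f\ne0$, this is one less than the Hankel rank familiar from weighted automata. Elements of $W(f)$ have degree less than $\deg f$. Taking for $u$ the nonempty prefixes of a longest word of $f$ shows that $\deg f\le\dim W(f)$, and that $1\in W(f)$ if $f$ is nonconstant. If $G$ has size at most $s$, then every $\varphi(a)$ has width at most $s$.

The next lemma is close to known facts about minimal linear representations (compare \cite{Sch}). We include a proof.

\begin{lm}\label{lm:width}
\begin{enumerate}
\item[(a)] For nonzero $f,g$ we have $W(fg)=W(f)g+W(g)$.
\item[(b)] If $f,f'$ are nonconstant and $R/Rf'\cong R/Rf$, then they have equal widths.
\end{enumerate}
\end{lm}

\begin{proof}
(a) The identity
\[
\partial_u(fg)=(\partial_uf)g+\sum_{u=u'u'',\ u''\ne\varepsilon}f_{u'}\,\partial_{u''}g
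\]
reduces the claim to $W(g)\subseteq W(fg)$. Let $u_0$ be a longest word of $f$. For $v\ne\varepsilon$, the identity expresses $\partial_{u_0v}(fg)$ as $f_{u_0}\partial_vg$ plus a combination of terms $\partial_{u''}g$ with $|u''|>|v|$. Downward induction on $|v|$ gives $\partial_vg\in W(fg)$.

(b) Let the isomorphism send $1+Rf'$ to $g+Rf$. Then $f'g=g'f$ for some $g'$, and (a) gives $W(f')g\subseteq W(g'f)\subseteq Rf+W(f)$. Comparing degrees, $W(f')\cap Rf'=0$. So the isomorphism embeds $W(f')$ in the image of $W(f)$, and $\dim W(f')\le\dim W(f)$. The reverse inequality follows by symmetry.
\end{proof}

Let $\mathcal P_s$ consist of the nonzero constants and all products of irreducible polynomials of width at most $s$. By Lemma~\ref{lm:width}(a), it contains every nonzero polynomial of width at most $s$. By Lemma~\ref{lm:width}(b) and Theorem~\ref{thm:cohn},
\begin{equation}\label{eq:factor}
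fg\in\mathcal P_s\quad\Longleftrightarrow\quad f\in\mathcal P_s\text{ and }g\in\mathcal P_s .
\end{equation}

The following is a form of Bergman's one-sided Nullstellensatz (see \cite{HM}) in which the dimension does not depend on the number of factors.

\begin{lm}\label{lm:module}
Let $f$ be nonconstant of width at most $s$. Let $g=g_l\cdots g_1$ be a product of nonzero polynomials of degree at most $s$, with $g\notin Rf$. For each $m\ge2s+1$ there is an $m$-dimensional left $R$-module containing a vector $\xi$ with $f\xi=0$ and $g\xi\ne0$.
\end{lm}

\begin{proof}
Put $W=W(f)$ and $\widehat W=\C+\sum_{a\in V}aW$. Every polynomial $h$ equals $h_\varepsilon+\sum_a a\,\partial_ah$, so $\widehat W$ contains $W$ and $f$. Choose a basis $c_1,\dots,c_q$ of a complement of $W\oplus\C f$ in $\widehat W$. By induction on $d$, a polynomial of degree at most $d$ times an element of $W$ can be written as
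\begin{equation}\label{eq:normal}
h+bf+\sum_i b_ic_i,\qquad h\in W,\quad b,b_i\in R,\quad \deg b_i<d .
\end{equation}

Let $U$ be a vector space of dimension $m-\dim W\ge s+1$. We will choose operators $A=(A_a)_{a\in V}$ on $U$, a scalar $\tau$, and a linear map $\pi:\widehat W\to W\oplus U$ with $\pi(f)=0$ and $\pi(h)=(h,0)$ for $h\in W$. Any such choice makes $W\oplus U$ an $R$-module by
\[
a\cdot(h,\nu)=\pi(ah)+(0,\tau A_a\nu).
\]
Put $\xi=(1,0)$. Induction on the degree, using $h=h_\varepsilon+\sum_a a\,\partial_ah$, gives $h\xi=\pi(h)$ for all $h\in\widehat W$. In particular $f\xi=0$.

If $g\in h+Rf$ with $h\in W$, then $h\ne0$ and $g\xi=(h,0)\neq0$. Otherwise, let $j$ be least with $g_j\cdots g_1\notin W+Rf$. This product has the form \eqref{eq:normal} with $d=s$ and some $b_i\ne0$, say $b_1\ne0$.

A nonzero polynomial of degree at most $s$ does not vanish on all tuples of operators on $U$. Indeed, its coefficient at $a_1\cdots a_d$ is the $(1,d+1)$ entry of its value at $A_a=\sum_{i:a_i=a}E_{i,i+1}$, where the $E_{i,i+1}$ are matrix units. By Theorem~\ref{thm:amitsur}, its value is invertible on a dense Zariski open set of tuples. We may therefore choose $A$ so that $b_1$ and the top homogeneous parts of all the $g_i$ have invertible values at $A$.

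Set $\pi(c_1)=(0,\nu_0)$ with $\nu_0\ne0$, and $\pi(c_i)=0$ for $i>1$. Then
\[
g_j\cdots g_1\xi=(h,\,b_1(\tau A)\nu_0).
\]
The first component is independent of $\tau$, and the second is a nonzero polynomial in $\tau$. Each further factor $g_i$ preserves these two properties. To see this, note that
\[
g_i\cdot(h,\nu(\tau))=(h',\ g_i(\tau A)\nu(\tau)+\rho(\tau)),
\]
with $h'$ independent of $\tau$ and $\deg\rho<\deg g_i$, while $g_i(\tau A)\nu(\tau)$ has degree exactly $\deg g_i+\deg\nu$. Hence $g\xi\ne0$ for a suitable $\tau\in\C$.
\end{proof}

\begin{thm}\label{thm:linear}
Let $m\ge2s+1$ and let $X$ be a tuple of generic $m\times m$ matrices. Then $g\mapsto g(X)$ is injective on $\mathcal P_s$.
\end{thm}

\begin{proof}
Let $g\ne h$ be in $\mathcal P_s$. We show $g(X)\ne h(X)$ by induction on $\deg g+\deg h$. This is clear for two constants, so suppose $h=h'f$ with $f$ irreducible of width at most $s$. If $g\notin Rf$, Lemma~\ref{lm:module} gives complex $m\times m$ matrices on which $g$ and $h$ differ. If $g=g'f$, then $g'$ and $h'$ are distinct elements of $\mathcal P_s$ by \eqref{eq:factor}, so $g'(X)\ne h'(X)$. Since $\deg f\le s$, the matrix $f(X)$ is invertible, and $g(X)\ne h(X)$.
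\end{proof}

\section{Determining an S0L-System from Its First Steps}\label{sec:steps}

We now answer Question 1. Let $G$ have $k$ letters and size at most $s$. Let $m$ be the least prime with $m\ge2s+1$, so that $m\le4s+2$. Put
\begin{equation}\label{eq:constants}
\begin{gathered}
r=km^2,\qquad D=2km^4,\qquad N_1=k\bigl(\lceil6D^2r\log_2s\rceil+1\bigr),\\
N_0=N_1+k,\qquad N=N_0+2r .
\end{gathered}
\end{equation}
Then $N=O(s^{14}\log s)$.

\begin{thm}\label{thm:main}
Every S0L-system that is $(N+1)$-equivalent to $G$ is equivalent to $G$.
\end{thm}

The bound depends neither on the probabilities, which may be arbitrary real numbers, nor on the size of the second system. The proof takes the next three subsections.

\subsection{Families of polynomial maps}

All closures are Zariski closures over $\C$. A point of an irreducible variety $S$, with coordinates in an extension field of $\C$, is \emph{generic} if every complex polynomial vanishing at it vanishes on $S$.

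Let $T_t:\C^D\to\C^D$ be a family of maps, jointly polynomial in the point and a parameter $t\in\C^J$. Write $T(S)$ for the closure of $\bigcup_tT_t(S)$. Given a set $\mathcal F$ of polynomials on $\C^D$, an \emph{observable of depth $n$} is a function $f\circ T_{t_n}\circ\dots\circ T_{t_1}$ with $f\in\mathcal F$ and $t_1,\dots,t_n\in\C^J$. The next lemma adapts the argument of \cite[Section~4]{CDMP} from one map to a family of maps on a subvariety.

\begin{lm}\label{lm:fields}
Let $S\subseteq\C^D$ be the closure of the image of a polynomial map from an affine space, and suppose $S\subseteq T(S)$. Suppose that this map, the family $T$, and the elements of $\mathcal F$ have degree at most $\delta$, where $\delta\ge2$. Let $x,x'$ be points of $S$ over the same field, with $x$ generic. If all observables of depth at most $6D^2\log_2\delta$ take equal values at $x$ and $x'$, then all observables do.
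\end{lm}

\begin{proof}
The irreducible varieties $S\subseteq T(S)\subseteq T^2(S)\subseteq\cdots$ stabilize within $D$ steps. So $S^+=T^D(S)$ satisfies $T(S^+)=S^+$, and it is the closure of the image of a polynomial map of degree at most $\delta^{D+1}$. Let $K_n$ be the subfield of $\C(S^+)$ generated over $\C$ by the observables of depth at most $n$, and let $K_\infty=\bigcup_nK_n$.

We claim that if $K_{n+1}$ is algebraic over $K_n$, then $K_{n+2}$ is algebraic over $K_{n+1}$, and likewise with ``equal to'' in place of ``algebraic over''. An observable $g$ of depth $n+1$ satisfies a relation $\sum_{i=0}^jq_ig^i=0$ on $S^+$, where the $q_i$ are polynomials in observables of depth at most $n$ and $q_j\ne0$ on $S^+$. In the case of equality we can take $j=1$. Since $T(S^+)=S^+$, the function $q_j\circ T_t$ is nonzero on $S^+$ for a dense set of $t$. For these $t$, the function $g\circ T_t$ is algebraic over $K_{n+1}$, or lies in it, respectively. As $g\circ T_t$ is polynomial in $t$, these functions span over $\C$ all the functions $g\circ T_t$. This proves the claim.

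The transcendence degree is at most $D$, so $K_\infty$ is algebraic over $K_D$. Choose a transcendence basis $g_1,\dots,g_j$ of $K_\infty$ among the observables of depth at most $D$. The parametrization of $S^+$ embeds $K_\infty$ in a rational function field, where the $g_i$ become polynomials of degree at most $\delta^{2D+2}$. Complete them by coordinates to a transcendence basis of that field. These coordinates are algebraically independent over $K_\infty$, so \eqref{eq:bezout} gives
\[
[K_\infty:K_D]\le[K_\infty:\C(g_1,\dots,g_j)]\le\delta^{D(2D+2)} .
\]
Every proper extension at least doubles the degree. By the claim, $K_{n_1}=K_\infty$ for some $n_1\le D+D(2D+2)\log_2\delta$.

Now apply $T$ to $x$ and to $x'$ a total of $D$ times, with the same new indeterminates as parameters. This gives a generic point $x_+$ of $S^+$ and another point $x'_+$ of $S^+$. Since $D+n_1\le6D^2\log_2\delta$, observables of depth at most $n_1$ take equal values at $x_+$ and $x'_+$. Any observable $g$ satisfies $q_1g=q_0$ on $S^+$, where $q_0,q_1$ are polynomials in those observables and $q_1\ne0$ on $S^+$. Genericity gives $q_1(x'_+)=q_1(x_+)\ne0$, so $g(x_+)=g(x'_+)$. Specializing the indeterminates proves the lemma for depths at least $D$. Smaller depths are covered by the hypothesis.
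\end{proof}

\subsection{The eventual image}

For a tuple $Y=(Y_a)_{a\in V}$ of $m\times m$ matrices, let $\Phi(Y)=(\varphi(a)(Y))_{a\in V}$. Then $w(\Phi^h(Y))=\varphi^h(w)(Y)$ is the average of $y(Y)$ over $y\in\Suc_h(w)$.

The space of complex tuples has dimension $r$, and the closures of the images of $\Phi,\Phi^2,\dots$ are irreducible and decreasing. Therefore the closure $Z$ of the image of $\Phi^r$ has the property that $\Phi(Z)$ is dense in $Z$. Since $\Phi$ fixes $(I,\dots,I)$, this tuple lies in $Z$, and tuples of invertible matrices are dense in $Z$.

By a \emph{pair} we mean two tuples $(Y,Y')$ over an extension field of $\C$ such that all components of $\Phi^h(Y)$ and $\Phi^h(Y')$ are invertible, for all $h\ge0$. The pair \emph{agrees} on $w$ if $w(Y)=w(Y')$. Borrowing a term from the theory of word morphisms, we call
\[
o(u)=u(Y')^{-1}u(Y)
\]
the \emph{overflow} of $u$, and also of any occurrence $uav$. We write $o_h$ for the overflow of the pair $(\Phi^h(Y),\Phi^h(Y'))$. Note that
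\begin{equation}\label{eq:cocycle}
o(uv)=v(Y')^{-1}o(u)\,v(Y).
\end{equation}
For invertible matrices, $B\sim B'$ means that $B$ is a scalar multiple of $B'$.

\begin{lm}\label{lm:overflow}
Let $(Y,Y')$ be a pair.
\begin{enumerate}
\item[(a)] If it agrees on $\Suc_h(uv)$, then $(\Phi^h(Y),\Phi^h(Y'))$ agrees on $uv$, and $o(u_1)=o_h(u)$ for all $u_1\in\Suc_h(u)$.
\item[(b)] Suppose matrices $c_i,c_i'$ satisfy $o(a_1\cdots a_{i-1})c_i=c'_i\,o(a_1\cdots a_{i-1})$ for $1\le i\le l$. Then
\[
(c_1Y_{a_1})\cdots(c_lY_{a_l})=(c'_1Y'_{a_1})\cdots(c'_lY'_{a_l})\,o(a_1\cdots a_l).
\]
\item[(c)] If it agrees on $uv$ and $u(Y)\,c\,v(Y)=u(Y')\,c'\,v(Y')$, then $o(u)c=c'o(u)$.
\end{enumerate}
\end{lm}

\begin{proof}
For (a), agreement follows by averaging. Fix $v_1\in\Suc_h(v)$. Then $o(u_1)=v_1(Y')v_1(Y)^{-1}$ does not depend on $u_1$, and we average the identity $u_1(Y)=u_1(Y')o(u_1)$. Part (b) follows from \eqref{eq:cocycle} by induction on $l$. For (c), substitute $v(Y')=o(u)v(Y)$.
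\end{proof}

\begin{prop}\label{prop:stable}
Let $(Y,Y')$ be a pair of points of $Z$, with $Y$ generic, that agrees on $L_{\le N_0}$.
\begin{enumerate}
\item[(a)] The pair agrees on $L$.
\item[(b)] Let $b\in V$ and let $\Theta$ be an invertible matrix. If $o(u)\sim\Theta$ for every occurrence $ubv$ in $L_{\le N_0}$, then the same holds for every occurrence of $b$ in $L$.
\end{enumerate}
\end{prop}

\begin{proof}
A \emph{state} $x$ consists of $m\times m$ matrices $x_{a,i}$, one for each letter $a$ and each color $i\in\{1,\dots,2m^2\}$. Thus a state has $D$ coordinates. A word whose positions are colored has a value at $x$, namely the product of the corresponding matrices.

Let $T_t$ replace each $x_{a,i}$ by a linear combination of the values of all colored successors of $a$. Every coefficient, for every $(a,i)$, is a separate coordinate of $t$. This family has degree at most $s$. The \emph{outputs after $n$ steps} are the entries of the values of all colorings of $\omega$ at $T_{t_n}\cdots T_{t_1}(x)$, for all complex parameters.

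\smallskip\noindent\emph{Claim 1. Two states $x,x'$ have the same outputs after $n$ steps if and only if every colored word of $L_n$ has the same value at both.}

Consider the span, over the field of coordinates, of the pairs of values at $x$ and $x'$ of the colored words in $\Suc_n(a)$. It has dimension at most $2m^2$. By induction, after $n$ steps the $2m^2$ pairs of matrices indexed by $a$ lie in this span. Moreover, for some parameters in $\{0,1\}$ they span it, simultaneously for all $a$. Indeed, if they do so after $n$ steps, then by multilinearity their products along colored successors of $a$ span the space for $n+1$, and the next parameters can select a spanning set from these products. Taking products along $\omega$ proves Claim 1.

\smallskip
Let $S$ be the set of states with $x_{a,i}=A_a$ for all $a,i$, for some $A\in Z$. Define $S_b$ in the same way, except that $x_{b,1}$ is arbitrary. Each of these sets is the closure of the image of a polynomial map of degree at most $s^r$.

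\smallskip\noindent\emph{Claim 2. We have $S\subseteq T(S)$. If $a\to ubv$ is a production, then $S_a\subseteq T(S_b)$.}

We can choose $t$ so that every new matrix is the appropriate component of $\Phi(A)$, computed from color $2$. This gives the first inclusion. For the second, instead set the new $x_{a,1}$ equal to $u(A)x_{b,1}v(A)$. When $A$ has invertible components, this can be any matrix. The images $\Phi(A)$ of such $A\in Z$ are dense in $Z$, which proves Claim 2.

\smallskip
For (a), apply Lemma~\ref{lm:fields} with $\delta=s^r$ to the points of $S$ given by $Y$ and $Y'$, taking for $\mathcal F$ the outputs after $0$ steps. Claim 1 translates both the hypothesis and the conclusion.

For (b), first suppose that $b$ occurs in $\Suc_j(b)$ for some $1\le j\le k$. In this case we will need the hypotheses only on $L_{\le N_1}$. Claim 2 gives $S_b\subseteq T^j(S_b)$. Let $\Xi$ be a matrix of new indeterminates. Take the states given by $Y$ and $Y'$, except that
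\[
x_{b,1}=\Xi Y_b,\qquad x'_{b,1}=\Theta\Xi\Theta^{-1}Y'_b .
\]
Both lie in $S_b$, and $x$ is generic. By Lemma~\ref{lm:overflow}(b), all colored words of $L_{\le N_1}$ have equal values at $x$ and $x'$. Apply Lemma~\ref{lm:fields} with $\delta=s^r$ to the family of $j$-fold compositions, taking for $\mathcal F$ the outputs after fewer than $j$ steps. With Claim 1, it shows that all colored words of $L$ have equal values at $x$ and $x'$. Now give one occurrence $ubv$ color $1$ and all other positions color $2$. By Lemma~\ref{lm:overflow}(c), $\Theta^{-1}o(u)$ commutes with $\Xi$, so it is scalar.

For general $b$, consider an occurrence in $L_n$ with $n>N_0$, and a derivation leading to it. Two of its ancestors at distances $0,\dots,k$ carry the same letter $d$. So there is an ancestor at some distance $i\le k$ whose letter $d$ falls under the first case. Let $u_0bv_0\in\Suc_i(d)$ be the word it produces, with our occurrence displayed. For \emph{any} occurrence $udv$ in $L$ and any $u_1\in\Suc_i(u)$, part (a) and Lemma~\ref{lm:overflow}(a) give
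\[
o(u_1u_0)=u_0(Y')^{-1}o_i(u)\,u_0(Y).
\]
Thus $o_i(u)\sim u_0(Y')\,\Theta\,u_0(Y)^{-1}$ for the occurrences of $d$ in $L_{\le N_1}$. The first case, applied to $(\Phi^i(Y),\Phi^i(Y'))$, extends this to all occurrences of $d$. The displayed identity then gives the assertion for our occurrence of $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:stable} does not finish the proof, because passing to $Z$ loses information. For example, take the productions $A\to AB$, $B\to C$, $B\to CC$ and $C\to\varepsilon$. On $Z$, the matrices for $B$ and $C$ both equal $I$, so the random choice made by $B$ is invisible. We will amplify such a choice by a parameter $\lambda$, apply the proposition to the deformed pair, and recover the choice from leading coefficients in $\lambda$.

Let $G'$ be $(N+1)$-equivalent to $G$. By Lemma~\ref{lm:basic}, each $\psi(a)$ with $a\in V$ is a factor in $R$ of some $\varphi(w)$. By \eqref{eq:factor}, both $\varphi(w)$ and $\psi(w)$ lie in $\mathcal P_s$ for all $w\in V^*$. Put
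\[
Y=(\varphi(a)(X))_{a\in V},\quad Y'=(\psi(a)(X))_{a\in V},\quad Y_h=\Phi^h(Y),\quad Y'_h=\Phi^h(Y').
\]
We write $a(Y_h)$ for the component of $Y_h$ at the letter $a$.

Let $\Gamma$ be the set of elements of $\DD$ that are defined and equal to $I$ when all generic matrices are set to $I$. It is a group, it is closed under convex combinations, and its elements have nonzero trace. It contains all components of $Y_h$ and $Y'_h$. So $(Y,Y')$ is a pair, and it agrees on $L_{\le N}$. By Theorem~\ref{thm:linear} and Lemma~\ref{lm:basic}, it suffices to show that it agrees on $L$.

\medskip\noindent\emph{Step 1: reduction to one random choice.}
For $h\in\{r,2r\}$, $a\in V$ and $y\in\Suc_h(a)$, put
\[
c_y=y(Y)\,a(Y_h)^{-1},\qquad c'_y=y(Y')\,a(Y'_h)^{-1},
\]
and let $C_h(a)\subseteq\Gamma$ be the set of these $c_y$. Call an occurrence $uav$ \emph{$h$-good} if $o_h(u)c_y=c'_yo_h(u)$ for all $y\in\Suc_h(a)$. By \eqref{eq:cocycle}, this is the same as
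\begin{equation}\label{eq:good}
o_h(u)\,y(Y)=y(Y')\,o_h(ua)\qquad\text{for all }y\in\Suc_h(a).
\end{equation}

The pair $(Y_h,Y'_h)$ agrees on $L_{\le N-h}$, and every occurrence $uav$ there is $h$-good. To see the latter, average the equality $(u_1yv_1)(Y)=(u_1yv_1)(Y')$ over $u_1\in\Suc_h(u)$ and $v_1\in\Suc_h(v)$, and use Lemma~\ref{lm:overflow}(c).

Fix a reference occurrence of each letter $a$ in $L_{\le k}$, and let $\Theta_h(a)\in\Gamma$ be the value of $o_h$ there. Then $c'_y=\Theta_h(a)c_y\Theta_h(a)^{-1}$, so
\begin{equation}\label{eq:commute}
uav\text{ is $h$-good}\quad\Longleftrightarrow\quad\Theta_h(a)^{-1}o_h(u)\text{ commutes with }C_h(a).
\end{equation}

The tuple $Y_r=\Phi^{r+1}(X)$ is generic in $Z$, and $Y'_r$ lies in $Z$. By Proposition~\ref{prop:stable}(a), $(Y_r,Y'_r)$ agrees on $L$. If all occurrences in $L$ are $r$-good, then Lemma~\ref{lm:overflow}(b) shows that $(Y,Y')$ agrees on $\Suc_r(w)$ for all $w\in L$. These sets and $L_{\le r}$ cover $L$.

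So fix $a\in V$ and $y_0\in\Suc_r(a)$, and write $c=c_{y_0}$, $c'=c'_{y_0}$. It remains to prove that
\begin{equation}\label{eq:goal}
o_r(u)\,c=c'\,o_r(u)\qquad\text{for every occurrence $uav$ in $L$.}
\end{equation}
This is clear if $c\in F$. Assume $c\notin F$, and let $e$ be a rank-one eigenprojector of $c$. Lemma~\ref{lm:prime}(c) gives the following fact.
\begin{quote}
$(*)$ A product $\eta_1\cdots\eta_j$ of conjugates of $e$ by elements of $\Gamma$ is nonzero, and has the same image as $\eta_1$.
\end{quote}

\noindent\emph{Step 2: the deformation.}
Let $\lambda$ be an indeterminate over $\Omega$, and let $e'=\Theta_r(a)e\Theta_r(a)^{-1}$. Obtain $A$ from $Y_r$ by multiplying its $a$-component on the left by $I+\lambda e$. Obtain $A'$ from $Y'_r$ in the same way, using $I+\lambda e'$. Put
\[
\widetilde Y=\Phi^r(A),\qquad\widetilde Y'=\Phi^r(A').
\]
These are points of $Z$, polynomial in $\lambda$, which equal $Y_{2r}$ and $Y'_{2r}$ at $\lambda=0$. Setting $\lambda=0$ shows that $(A,A')$ and $(\widetilde Y,\widetilde Y')$ are pairs and that $\widetilde Y$ is generic in $Z$. Let $\tilde o$ be the overflow of the latter pair. It is defined at $\lambda=0$, where it equals $o_{2r}$.

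At an $r$-good occurrence $uav$ we have $o_r(u)e=e'o_r(u)$ by \eqref{eq:commute}. By Lemma~\ref{lm:overflow}(b), the pair $(A,A')$ agrees on $L_{\le N-r}$, and its overflow equals $o_r$ on all prefixes of these words. By Lemma~\ref{lm:overflow}(a), $(\widetilde Y,\widetilde Y')$ agrees on $L_{\le N_0}$, and
\begin{equation}\label{eq:early}
\tilde o(u)=o_{2r}(u)\qquad\text{for every prefix $u$ of a word in }L_{\le N_0}.
\end{equation}
By Proposition~\ref{prop:stable}(a), the pair $(\widetilde Y,\widetilde Y')$ agrees on $L$, and so does its specialization $(Y_{2r},Y'_{2r})$.

Call a letter $b$ \emph{active} if $a$ occurs in $\Suc_r(b)$. The components of $\widetilde Y$ and $\widetilde Y'$ at inactive letters do not depend on $\lambda$. Call $b$ \emph{rigid} if $C_{2r}(b)$ contains two noncommuting elements. Steps 3--5 show that all occurrences of active letters are $2r$-good.

\medskip\noindent\emph{Step 3: rigid letters.}
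Let $b$ be rigid. By \eqref{eq:commute}, Lemma~\ref{lm:prime}(a) and \eqref{eq:early}, we have $\tilde o(u)\sim\Theta_{2r}(b)$ for all occurrences $ubv$ in $L_{\le N_0}$. Proposition~\ref{prop:stable}(b) extends this to $L$. Setting $\lambda=0$ gives $o_{2r}(u)\sim\Theta_{2r}(b)$. So every occurrence $ubv$ in $L$ is $2r$-good, and
\begin{equation}\label{eq:rigid}
\tilde o(u)\sim o_{2r}(u),\qquad\tilde o(ub)\sim o_{2r}(ub).
\end{equation}
For the second relation, \eqref{eq:cocycle} shows that each side is proportional to its value at the reference occurrence, where the two sides are equal by \eqref{eq:early}.

\medskip\noindent\emph{Step 4: active letters that are not rigid.}
For such a letter $b$, the set $C_{2r}(b)$ generates a field $E_b$ over $F$. For $y\in\Suc_r(b)$, let $\pi_y>0$ be its coefficient in $\varphi^r(b)$, and put $d_y=y(Y_r)\,b(Y_{2r})^{-1}$. This is a convex combination of elements of $C_{2r}(b)$, so $d_y\in E_b\cap\Gamma$. Also $\sum_y\pi_yd_y=I$. If $y=uav$, then
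\[
u(Y_r)\,c\,u(Y_r)^{-1}\,d_y=u(Y_r)\,y_0(Y)\,v(Y_r)\,b(Y_{2r})^{-1}
\]
is again a convex combination of elements of $C_{2r}(b)$. Hence $u(Y_r)\,c\,u(Y_r)^{-1}$ lies in $E_b$, and it generates $E_b$ by Lemma~\ref{lm:prime}(a).

The corresponding eigenprojectors $u(Y_r)\,e\,u(Y_r)^{-1}$, over all occurrences of $a$ in $\Suc_r(b)$, therefore commute with $E_b$ and with each other. Their pairwise products are nonzero by $(*)$. Commuting rank-one projectors with a nonzero product are equal, so all of them equal one projector $e_b$. We have $e_bd=\chi(d)e_b$ for $d\in E_b$, where $\chi:E_b\to\Omega$ is a field embedding.

Moving the inserted factors to the left gives $y(A)=(I+\lambda e_b)^{|y|_a}y(Y_r)$. Averaging over $y$, we obtain
\begin{equation}\label{eq:kappa}
b(\widetilde Y)=(I+\kappa_be_b)\,b(Y_{2r}),\qquad
\kappa_b=\sum_y\pi_y\,\chi(d_y)\bigl((1+\lambda)^{|y|_a}-1\bigr).
\end{equation}
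The polynomial $\kappa_b$ is nonconstant. Indeed, the sum of $\pi_yd_y$ over the words with $|y|_a$ maximal is a positive multiple of an element of $\Gamma$, so its image under $\chi$ is nonzero. Finally, \eqref{eq:cocycle} and \eqref{eq:early} at the reference occurrence of $b$ give
\begin{equation}\label{eq:kappaprime}
b(\widetilde Y')=(I+\kappa_be'_b)\,b(Y'_{2r}),\qquad e'_b=\Theta_{2r}(b)\,e_b\,\Theta_{2r}(b)^{-1}.
\end{equation}

\medskip\noindent\emph{Step 5: separating the occurrences.}
Take $w\in L$ and a maximal block of consecutive letters of $w$ that are not rigid. Let $b_1,\dots,b_j$ be the active letters of the block, in order, with $j\ge1$. Let $u_i$ be the prefix of $w$ preceding $b_i$, and put
\[
\eta_i=u_i(Y_{2r})\,e_{b_i}\,u_i(Y_{2r})^{-1},\qquad
\eta'_i=u_i(Y'_{2r})\,e'_{b_i}\,u_i(Y'_{2r})^{-1}.
\]
These are conjugates of $e$ by elements of $\Gamma$.

Let $u$ be the prefix of $w$ ending at either end of the block. Then $\tilde o(u)\sim o_{2r}(u)$. This follows from \eqref{eq:rigid} next to a rigid letter, and at the ends of $w$ both overflows are $I$. Equivalently,
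\[
u(\widetilde Y)\,u(Y_{2r})^{-1}\sim u(\widetilde Y')\,u(Y'_{2r})^{-1}.
\]
Multiply the relation for the right end, on the left, by the inverse of the relation for the left end. By \eqref{eq:kappa} and \eqref{eq:kappaprime}, the result is
\begin{equation}\label{eq:block}
(I+\kappa_{b_1}\eta_1)\cdots(I+\kappa_{b_j}\eta_j)\sim(I+\kappa_{b_1}\eta'_1)\cdots(I+\kappa_{b_j}\eta'_j).
\end{equation}

By $(*)$, the leading coefficients in $\lambda$ of the two sides are nonzero multiples of $\eta_1\cdots\eta_j$ and $\eta'_1\cdots\eta'_j$. Matrix polynomials that are proportional over $\Omega(\lambda)$ have proportional leading coefficients. So $\eta_1$ and $\eta'_1$ have the same image. This says that the element $\Theta_{2r}(b_1)^{-1}o_{2r}(u_1)$ of $\DD$ preserves the image of $e_{b_1}$. By Lemma~\ref{lm:prime}(b), it commutes with $E_{b_1}$, and hence with $e_{b_1}$. Thus this occurrence of $b_1$ is $2r$-good by \eqref{eq:commute}, and $\eta_1=\eta'_1$. Cancel the first factor in \eqref{eq:block} and repeat. Together with Step 3, this shows that every occurrence of an active letter in $L$ is $2r$-good.

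\medskip\noindent\emph{Step 6: conclusion.}
Occurrences of $a$ in $L_{\le r}$ satisfy \eqref{eq:goal} by Step 1. Any other occurrence descends in $r$ steps from an occurrence $ubv$ in $L$ of an active letter. Its prefix is $u_1u_2$, where $u_1\in\Suc_r(u)$ and $u_2av_2\in\Suc_r(b)$. Apply \eqref{eq:good} to $ubv$ with $h=2r$, and average over the descendants of $u_2$ and of $v_2$. For every $y\in\Suc_r(a)$ we get
\[
o_{2r}(u)\,u_2(Y_r)\,y(Y)\,v_2(Y_r)=u_2(Y'_r)\,y(Y')\,v_2(Y'_r)\,o_{2r}(ub).
\]
Since $(Y_r,Y'_r)$ agrees on $L$, Lemma~\ref{lm:overflow}(a) gives $o_{2r}(u)=o_r(u_1)$. So the identity reads $o_r(u_1u_2)\,y(Y)=y(Y')B$, with $B$ independent of $y$. Averaging over $y$ gives $o_r(u_1u_2)\,a(Y_r)=a(Y'_r)B$. Eliminating $B$ from this and the case $y=y_0$ yields $o_r(u_1u_2)c=c'o_r(u_1u_2)$. This is \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Consequences for inference}

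Call $G$ \emph{identifiable} if every equivalent system has the same productions and probabilities on $V$.

\begin{cor}\label{cor:ident}
Given $G$ with rational probabilities, one can compute finitely many polynomial equations and inequalities whose solutions are the systems over $V$ equivalent to $G$. In particular, identifiability is decidable.
\end{cor}

\begin{proof}
By Lemma~\ref{lm:basic}, only factors of words in $L_{\le k}$ can be successors. Give each candidate production an unknown nonnegative probability, with sum $1$ for each letter, and impose $\varphi(w)=\psi(w)$ for $w\in L_{\le N}$. By Theorem~\ref{thm:main}, these conditions describe equivalence. Uniqueness of a real solution is decidable by Tarski's theorem \cite{Tar}.
\end{proof}

The next corollary concerns the optimal systems of \cite{LM}, fitted to several sequences as in \cite{BM}. The inferred productions are not restricted in any way.

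\begin{cor}\label{cor:mle}
Let $\theta_1,\theta_2,\dots$ be independent sequences generated by $G$, each with $N+1$ steps. Let $G_n$ maximize $\prod_{i\le n}p_H(\theta_i)$ over all S0L-systems $H$. Almost surely, the distance from the production probabilities of $G_n$ on $V$ to the set of systems equivalent to $G$ tends to zero.
\end{cor}

\begin{proof}
The set $\mathcal T$ of possible sequences is finite. Almost surely, their empirical frequencies $q_n$ converge to $p_G$, and eventually all of them have been observed. From then on, $G_n$ gives no letter of $V$ a successor that is not a factor of a word in $L_{\le N+1}$, since deleting that production and renormalizing would increase the likelihood. So the restrictions of $G_n$ to $V$ lie in one compact product of simplices.

Let $H$ be a limit point. Optimality gives $\sum_{\mathcal T}q_n\log p_{G_n}\ge\sum_{\mathcal T}q_n\log p_G$, and hence $\sum_{\mathcal T}p_G\log p_H\ge\sum_{\mathcal T}p_G\log p_G$. By Gibbs' inequality, $p_H=p_G$ on $\mathcal T$. So $H$ is $(N+1)$-equivalent to $G$, and Theorem~\ref{thm:main} applies.
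\end{proof}

\section{Algorithm}\label{sec:alg}

We now answer Question 2. The words of $L_{\le N}$ can be exponentially long and doubly exponentially many, so we cannot list them. Algorithm~\ref{alg:eq} instead tests one sum of squares. It uses a linear functional $\ell$ on $4m^2\times4m^2$ matrices satisfying
\[
\ell(B\otimes B)=\sum_{i,j=1}^m(B_{i,j}-B_{m+i,m+j})^2
\]
for all $2m\times2m$ matrices $B$. Expanding the squares gives its coefficients.

\begin{algorithm}[H]
\caption{S0L-System Equivalence}\label{alg:eq}
\begin{algorithmic}[1]
\Procedure{Equivalent}{$G,G'$}
\State $V\gets$ the letters reachable in $G$
\If{the axioms differ, or some $\psi(a)$ with $a\in V$ is not in $R$}
\State \textbf{return} false
\EndIf
\State $s\gets$ the larger of the two sizes; compute $m$ and $N$ as in \eqref{eq:constants}
\State start an arithmetic circuit whose inputs are the entries of $X$
\State $B_a\gets\varphi(a)(X)\oplus\psi(a)(X)$ and $H_a\gets B_a\otimes B_a$ for $a\in V$
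\State $Q\gets0$
\For{$n=0,\dots,N$}
\State $Q\gets Q+\ell(\omega(H))$
\State $H\gets(\varphi(a)(H))_{a\in V}$
\EndFor
\State \textbf{return} the result of a randomized test of $Q=0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Equivalence of S0L-systems with rational probabilities written in binary is decidable and lies in coRP. Algorithm~\ref{alg:eq} runs in polynomial time, always accepts equivalent systems, and rejects inequivalent systems with probability at least $1/2$.
\end{thm}

\begin{proof}
The initial rejection is correct by Lemma~\ref{lm:basic}. Let $\pi_n(w)$ be the coefficient of $w$ in $\varphi^n(\omega)$. At the start of round $n$ we have $\omega(H)=\sum_w\pi_n(w)\,w(B)\otimes w(B)$. Therefore
\[
Q=\sum_{n=0}^N\ \sum_{w\in L_n}\pi_n(w)\sum_{i,j=1}^m\bigl(\varphi(w)(X)-\psi(w)(X)\bigr)_{i,j}^2 .
\]
The weights are positive and all coefficients are real. So $Q=0$ if and only if $\varphi(w)(X)=\psi(w)(X)$ for all $w\in L_{\le N}$. By Theorem~\ref{thm:linear}, Lemma~\ref{lm:basic} and Theorem~\ref{thm:main}, this holds if and only if the systems are equivalent.

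The circuit has polynomial size. Its rational constants can be removed by carrying a numerator and a nonzero constant denominator at each gate. Whether a circuit with integer constants computes the zero polynomial is decidable by expansion, and is in coRP by evaluation at a random point modulo a random integer \cite{Schw,IM}.
\end{proof}

\section{Conclusion}

Both questions have been answered for arbitrary S0L-systems:
\begin{enumerate}
\item The distribution of polynomially many initial steps determines the distribution of the entire development.
\item Equivalence can be decided in randomized polynomial time.
\end{enumerate}
Consequently, one can compute exactly which systems no data can separate from a given one, and maximum likelihood from repeated observations of the early steps recovers a system up to this ambiguity.

We have not tried to optimize the exponent in Theorem~\ref{thm:main}, and the bound counts steps rather than symbols. It remains open to find the true number of steps needed, to give a deterministic polynomial-time test, and to bound the number of sequences needed in Corollary~\ref{cor:mle}.

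\begin{thebibliography}{99}
\bibitem{AJMR} V. Arvind, P. S. Joglekar, P. Mukhopadhyay and S. Raja. Randomized polynomial time identity testing for noncommutative circuits. \emph{Proceedings of STOC}, 2017.
\bibitem{BM} J. Bernard and I. McQuillan. Stochastic L-system inference from multiple string sequence inputs. \emph{Soft Computing} 27, 2023. arXiv:2001.10922.
\bibitem{Bla} M. Blattner. The unsolvability of the equality problem for sentential forms of context-free grammars. \emph{J. Comput. System Sci.} 7, 1973.
\bibitem{CDMP} L. Clemente, M. Donten-Bury, F. Mazowiecki and M. Pilipczuk. On rational recursive sequences. \emph{Proceedings of STACS}, 2023. arXiv:2210.01635.
\bibitem{Cohn} P. M. Cohn. \emph{Free Ideal Rings and Localization in General Rings}, Chapters 2 and 3. Cambridge University Press, 2006.
\bibitem{CF} K. Culik II and I. Fri\v{s}. The decidability of the equivalence problem for D0L-systems. \emph{Information and Control} 35, 1977.
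\bibitem{ER} A. Ehrenfeucht and G. Rozenberg. On a bound for the D0L sequence equivalence problem. \emph{Theoret. Comput. Sci.} 12, 1980.
\bibitem{HM} J. W. Helton and S. McCullough. A Positivstellensatz for non-commutative polynomials. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{Hon00} J. Honkala. A short solution for the HDT0L sequence equivalence problem. \emph{Theoret. Comput. Sci.} 244, 2000.
\bibitem{Hon01} J. Honkala. A polynomial bound for certain cases of the D0L sequence equivalence problem. \emph{Theory Comput. Syst.} 34, 2001.
\bibitem{IM} O. H. Ibarra and S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. \emph{J. ACM} 30, 1983.
\bibitem{KL} J. Karhum\"aki and L. P. Lisovik. The equivalence problem of finite substitutions on $ab^*c$, with applications. \emph{Internat. J. Found. Comput. Sci.} 14, 2003.
\bibitem{Lin} A. Lindenmayer. Mathematical models for cellular interactions in development. \emph{J. Theoret. Biol.} 18, 1968.
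\bibitem{LM} A. Lotfi and I. McQuillan. Optimal L-systems for stochastic L-system inference problems. arXiv:2409.02259, 2024.
\bibitem{PL} P. Prusinkiewicz and A. Lindenmayer. \emph{The Algorithmic Beauty of Plants}. Springer, 1990.
\bibitem{Rowen} L. H. Rowen. \emph{Polynomial Identities in Ring Theory}, Chapter 3. Academic Press, 1980.
\bibitem{Sch} K. Schrempf. On the factorization of non-commutative polynomials (in free associative algebras). \emph{J. Symbolic Comput.} 94, 2019.
\bibitem{Schw} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27, 1980.
\bibitem{Tar} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\end{thebibliography}

\end{document}
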